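# Learning Unate Multilinear Formulas of Bounded Read in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give an algorithm that exactly learns a class of boolean formulas of arbitrary depth in which every variable may occur many times. A formula is *multilinear* if the inputs of each AND gate have no variable in common, and *read-k* if no variable occurs more than $k$ times. For every fixed $k$, the algorithm learns unate multilinear read-$k$ formulas from membership and equivalence queries in quasi-polynomial time. If the depth is also fixed, the time is polynomial.

The case $k=1$ is the class of read-once formulas, learned by Angluin, Hellerstein and Karpinski [4]. Three occurrences per variable already make learning as hard as for arbitrary formulas [5]. We show that for unate multilinear formulas the barrier lies at logarithmically many occurrences. Whenever $k=o(\log n)$, our algorithm takes time $2^{n^{o(1)}}$. For any fixed $\varepsilon>0$, the same bound at $k=\varepsilon\log n$ would yield an algorithm that learns all boolean formulas of size $s$ in time $2^{s^{o(1)}}$.

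The algorithm does not reconstruct the formula. It collects minterms and keeps track of the low-degree polynomial equations that they satisfy. Its analysis extends the fact, central to [4], that a minterm and a maxterm of a read-once function share exactly one variable. That fact is a linear equation satisfied by all minterms. We prove that for a monotone multilinear read-$k$ formula, with $k$ fixed, an equation of degree $O(\log^{2k}n)$ can take its place.

We also extend the algorithm to formulas whose leaves are DNF formulas. Finally, we prove that monotone planar switching networks with only two occurrences per variable are as hard to learn as arbitrary formulas.

The results fall short of the read-once theorem in two respects. Our hypotheses are circuits, and at unbounded depth our time bound is not polynomial. We also do not settle the learnability of general read-twice formulas.

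## 2 Preliminaries

Let $V$ be a set of $n\ge2$ variables. A formula is a rooted tree with literals at its leaves and AND and OR gates, of fan-in at least two, at its other nodes. It is *monotone* if all its literals are positive, and *unate* if no variable occurs with both signs. Its *OR-depth* is the largest number of OR gates on a path from the root to a leaf. We identify a node $w$ with the subformula rooted there, and write $V(w)$ for its set of variables.

A *minterm* of a monotone function $f$ is a minimal set of variables whose truth forces $f=1$. Given an assignment on which $f$ is 1, a minterm contained in its true variables can be found with $n$ evaluations of $f$, by trying to switch off each variable in turn.

A *membership query* asks for the value of the target $f$ on an assignment. An *equivalence query* proposes a circuit $H$, and is answered either by "yes" or by an assignment on which $H$ and $f$ differ. An algorithm *exactly learns* $f$ if it halts with a circuit for $f$. Logarithms are to base 2 unless marked otherwise.

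All polynomials are over $GF(2)$. For a polynomial $Z$ and a set $P\subseteq V$, we write $Z(P)$ for the value of $Z$ on the indicator vector of $P$. We write $Z|_U$ for the result of setting all variables outside $U$ to 0. This operation respects sums and products.

Let $f$ be monotone, and let $K$ be the set of false variables of an assignment on which $f$ is 0. A *certificate* for $K$ is a polynomial $Z$ such that

$$Z(P)=0\ \text{ for every minterm } P \text{ of } f,\qquad\text{and}\qquad Z|_{V-K}=1.$$

The second condition says that $Z$ has constant term 1 and that each of its other monomials contains a variable of $K$. The *certificate degree* of $f$ is the least $D$ such that every such $K$ has a certificate of degree at most $D$.

## 3 Previous results

Angluin, Hellerstein and Karpinski [4] learned read-once formulas in polynomial time. They also showed how to turn a learner for a projection-closed monotone class into one for the corresponding unate class. Later work treated read-once formulas over larger bases [6] and read-once switching networks [14]. With repeated variables, polynomial time algorithms were found for monotone DNF formulas [3] and read-twice DNF formulas [1, 9]. We know of no published algorithm running in time $2^{n^{o(1)}}$ for monotone multilinear read-$k$ formulas of arbitrary depth, for any $k\ge2$.

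Angluin and Kharitonov [5] showed that, under cryptographic assumptions such as the hardness of factoring Blum integers, membership queries do not suffice to predict boolean formulas in polynomial time. Their result includes read-thrice formulas. Dalmau [7] and ten Cate [16] classified the finite bases for which learning formulas is hard, with no bound on the number of occurrences.

Our class needs both kinds of query. Angluin's exponential lower bound for membership queries alone uses monotone read-twice DNF formulas [3], and these are multilinear. Without membership queries, monotone read-once formulas are as hard to predict as arbitrary formulas [11, 12].

Multilinearity is called decomposability in the study of knowledge compilation [8]. Anderson, van Melkebeek and Volkovich [2] gave identity tests for *arithmetic* multilinear formulas of bounded read. In their setting one evaluates a polynomial at field elements, whereas here only boolean values are available.

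Several of our tools are borrowed. Learning by taking the linear closure of positive examples is a standard method [10]. Our certificates are Nullstellensatz certificates, whose connection with monotone span programs is due to Pudlák and Sgall [13]. Splitting a formula at a central node goes back to Spira [15]. The main new step is the degree bound of Section 5.

## 4 An algorithm for monotone functions of low certificate degree

**Theorem 1** *There is a deterministic algorithm that exactly learns every monotone function of certificate degree at most $D$, where $D\ge1$, in time $n^{O(D)}$ using membership and equivalence queries. It need not be told $D$.*

*Proof.* The algorithm keeps a degree $d$, initially 1, and a list of minterms, initially empty. For a set $P$, let $\widehat P$ be the vector over $GF(2)$ that has one coordinate for each $S\subseteq V$ with $|S|\le d$, equal to 1 exactly when $S\subseteq P$. Let $E$ be the span of the vectors of the listed minterms.

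The hypothesis $H$ accepts an assignment $A$ if some $u\in E$ satisfies

$$u_\emptyset=1,\qquad u_S=0\ \text{ whenever $S$ contains a variable that is false in } A.$$

This is a system of linear equations, so a circuit for $H$ can be built in time $n^{O(d)}$.

The algorithm submits $H$ as an equivalence query, and stops if the answer is "yes". If the counterexample $A$ has $f(A)=0$, it increases $d$ by one and empties the list. If $f(A)=1$, it finds a minterm $P$ among the true variables of $A$ and adds $P$ to the list. In this case $\widehat P$ was not in $E$, since otherwise $H$ would have accepted $A$. Hence there are at most $(n+1)^d$ positive counterexamples for each value of $d$.

It remains to show that there is no negative counterexample once $d\ge D$. Suppose $f(A)=0$, and let $K$ be the set of false variables of $A$. Take a certificate for $K$ of degree at most $D$. Replacing each power $x^j$ by $x$ preserves both properties of a certificate, so we may write it as $\sum_S z_S\prod_{x\in S}x$.

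The linear function $u\mapsto\sum_S z_Su_S$ vanishes on $\widehat P$ for every minterm $P$, and therefore on $E$. But $z_\emptyset=1$, and every other $S$ with $z_S\ne0$ meets $K$. The function would therefore equal 1 on any vector witnessing $H(A)=1$. Thus $H(A)=0$. ∎

## 5 Learning multilinear read-k formulas with membership and equivalence queries

**Theorem 2** *Let $f$ be computed by a unate multilinear read-$k$ formula of OR-depth $h$ on $n$ variables. Put $T=\lceil\log_{3/2}(kn)\rceil$ and*

$$D=\min\left\{\binom{h+k-1}{h},\ \binom{T+k}{k}^2\right\}.$$

*A deterministic algorithm, which need not be told $k$ or $h$, exactly learns $f$ in time $n^{O(D)}$ using membership and equivalence queries.*

We first show that a monotone formula of this kind has certificate degree at most $D$. Until the proof of the theorem, all formulas are monotone and multilinear.

A *parse* of a formula $\varphi$ is a subtree that contains the root, every child of each of its AND gates, and exactly one child of each of its OR gates. The set of variables at the leaves of a parse is a *term* of $\varphi$. Every minterm is a term. Multilinearity enters only through the following fact.

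$(*)$ *If a parse with term $P$ contains the node $w$, then $P\cap V(w)$ is a term of $w$.*

Indeed, if a leaf of the parse lies outside $w$, then its lowest common ancestor with $w$ is an AND gate. Its variable therefore does not occur in $w$.

A *$K$-cut* of $\varphi$ is a subtree that contains the root, every child of each of its OR gates, and exactly one child of each of its AND gates, and whose leaves are all labelled by variables of $K$. If $\varphi$ is 0 on an assignment whose set of false variables is $K$, then following false nodes down from the root gives a $K$-cut.

By a *certificate for $(\varphi,K)$* we mean a polynomial $Z$ in the variables $V(\varphi)$ that vanishes on every term of $\varphi$ and satisfies $Z|_{V-K}=1$. It suffices to construct such a polynomial of low degree whenever $\varphi$ has a $K$-cut. Merging or splitting adjacent gates of the same type affects neither the terms, nor the numbers of occurrences, nor the existence of a $K$-cut.

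At an OR gate one could multiply the certificates of the children, but the degree would then grow with the fan-in. Each term of the gate uses the variables of only one child, so a weaker kind of product is enough.

**Lemma 3** *For $i=1,\dots,m$, let $Z_i$ be a polynomial in a set $V_i$ of variables, with $Z_i|_{V-K}=1$. There are polynomials $G_I$, for $I\subseteq\{1,\dots,m\}$, such that $G_\emptyset=1$ and, for nonempty $I$:*

1. *each monomial of $G_I$ has all its variables in $V_i$ for some $i\in I$;*
2. *$G_I|_{V_i}=Z_i\cdot G_{I-\{i\}}|_{V_i}$ for every $i\in I$;*
3. *$G_I|_{V-K}=1$.*

*Proof.* Use induction on $|I|$. Let $R_i$ be the right side of (2), which is a polynomial in the variables $V_i$. For distinct $i,j\in I$, property (2) for $I-\{i\}$ gives

$$R_i|_{V_j}=\big(Z_iZ_j\,G_{I-\{i,j\}}\big)\big|_{V_i\cap V_j}.$$

This expression is symmetric in $i$ and $j$. A monomial in the variables $V_i\cap V_j$ therefore has the same coefficient in $R_i$ and $R_j$.

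Define $G_I$ as follows. A monomial whose variables all lie in some $V_i$, with $i\in I$, receives its coefficient in $R_i$. Every other monomial receives coefficient 0. Then (1) and (2) hold. Property (3) follows because $R_i|_{V-K}=1$ for each $i\in I$. ∎

**Lemma 4** *Suppose $\varphi$ has a $K$-cut with at most $h$ OR gates on every path from the root. Then $(\varphi,K)$ has a certificate $Z$ with the following property. For every $s\ge1$ and every set $U$ of variables that each occur at most $s$ times in $\varphi$,*

$$\deg Z|_U\le d_h(s):=\binom{h+s-1}{h}.$$

*In particular, if $\varphi$ is read-$k$, then $\deg Z\le d_h(k)$.*

*Proof.* Use induction on the form of $\varphi$. For a leaf $x$, take $Z=1+x$. For an AND gate, take the certificate of the child that lies in the cut. By $(*)$ it vanishes on every term of $\varphi$.

Now let $\varphi=\varphi_1\vee\dots\vee\varphi_m$. Take certificates $Z_i$ for the children satisfying the bounds $d_{h-1}$. Apply Lemma 3 with $V_i=V(\varphi_i)$, and put $Z=G_{\{1,\dots,m\}}$. A term $P$ of $\varphi_i$ lies inside $V_i$ and has $Z_i(P)=0$, so $Z(P)=0$ by (2). Together with (3), this shows that $Z$ is a certificate.

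We claim that for all $I$ and $U$, if each variable of $U$ has at most $s$ occurrences altogether in the formulas $\varphi_i$ with $i\in I$, then

$$\deg G_I|_U\le d_{h-1}(1)+\dots+d_{h-1}(s).$$

For $s=0$ the polynomial $G_I|_U$ is constant, by (1). For $s>0$, any nonconstant monomial of $G_I|_U$ has its variables in some $V_i$ with $i\in I$. It is therefore a monomial of

$$Z_i|_U\cdot G_{I-\{i\}}|_{U\cap V_i}.$$

The first factor has degree at most $d_{h-1}(s)$. Each variable of $U\cap V_i$ occurs at most $s-1$ times in the formulas indexed by $I-\{i\}$, so induction on $s$ bounds the second factor. This proves the claim. The lemma follows because $\sum_{j=1}^s d_{h-1}(j)=d_h(s)$. ∎

In a deep formula every $K$-cut may be deep. When $K$ contains all the variables, however, we are free to choose a shallow one.

**Lemma 5** *If $\varphi$ is read-$k$ and $V(\varphi)\subseteq K$, then $(\varphi,K)$ has a certificate of degree at most $\Delta:=\binom{T+k}{k}$.*

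*Proof.* Merge adjacent OR gates. Form a cut by choosing, at each AND gate, a child with the fewest leaves. On any path in this cut, the number of leaves of the current subformula at least halves between consecutive OR gates. The formula has at most $kn$ leaves, and an OR gate has at least two. The path therefore contains at most $\log(kn)\le T$ OR gates. Lemma 4 gives a certificate of degree at most $d_T(k)\le\Delta$. ∎

We reduce the general case to Lemma 5 by enlarging $K$. Consider a subformula $w$, and add to $K$ the variables that occur only in $w$. This has two effects. Each variable of $w$ that is still outside $K$ spends one of its occurrences elsewhere, so the new problem for $w$ is simpler. Moreover, a term can contain one of the added variables only if its parse contains $w$.

**Lemma 6** *If $\varphi$ is read-$k$ and has a $K$-cut, then $(\varphi,K)$ has a certificate of degree at most $\Delta^2$.*

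*Proof.* Split the gates so that all have fan-in two. We prove the following statement by induction on $t$, for all read-$k$ formulas and all $K$ and $s$.

> If $\varphi$ has a $K$-cut with at most $(3/2)^t$ leaves, and every variable outside $K$ occurs at most $s$ times in $\varphi$, then $(\varphi,K)$ has a certificate of degree at most $\Delta\binom{t+s}{s}$.

The lemma is the case $t=T$, $s=k$.

If $s=0$, apply Lemma 5. If the cut has a single leaf $x$, it contains no OR gate. Every term then contains $x$, and $1+x$ is a certificate. This covers $t=0$.

Now suppose that $s\ge1$ and that the cut has $N\ge2$ leaves. Descend from the root of the cut, always moving to a child with the most cut leaves below it. Stop at the first node $w$ that has at most $2N/3$ of them. Then $w$ has more than $N/3$ of them. Its parent is an OR gate, because the count does not change at an AND gate of the cut.

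Let $\varphi_0$ be the formula obtained by replacing this OR gate with its other child. A parse of $\varphi$ that avoids $w$ yields a term of $\varphi_0$. Both $w$ and $\varphi_0$ inherit $K$-cuts with at most $(3/2)^{t-1}$ leaves. By induction, $(w,K)$ and $(\varphi_0,K)$ have certificates $Z_w$ and $Z_0$ of degree at most $\Delta\binom{t-1+s}{s}$.

Let $J$ be the set of variables that occur in $w$ and nowhere else in $\varphi$. Every variable outside $K\cup J$ occurs at most $s-1$ times in $w$, and the $K$-cut of $w$ is also a $(K\cup J)$-cut. By induction, $(w,K\cup J)$ has a certificate $Y$ of degree at most $\Delta\binom{t+s-2}{s-1}$. Write

$$Y|_{V-K}=1+B.$$

Since $Y|_{V-(K\cup J)}=1$, every monomial of $B$ contains a variable of $J$. Define

$$Z=Y\,Z_0+B\,Z_w.$$

We check that $Z$ is a certificate. First, $Z|_{V-K}=(1+B)+B=1$. Next, let $P$ be the term of a parse of $\varphi$.

- If the parse contains $w$, then $(*)$ gives $Y(P)=Z_w(P)=0$.
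- If the parse avoids $w$, then $Z_0(P)=0$. Also $P\cap J=\emptyset$, so $B(P)=0$.

In both cases $Z(P)=0$. Finally, by Pascal's identity,

$$\deg Z\le\Delta\binom{t+s-2}{s-1}+\Delta\binom{t+s-1}{s}\le\Delta\binom{t+s}{s}.\qquad∎$$

*Proof of Theorem 2.* By Lemmas 4 and 6, a monotone target has certificate degree at most $D$, so Theorem 1 learns it.

For a unate target we use the transformation of [4], which we recall to show that it works with circuits as hypotheses. Keep a set $W$ of variables whose signs are known, initially empty. Let $f_W$ be $f$ with the variables outside $W$ set to 0. After complementing the negative variables of $W$, the function $f_W$ is either constant or computed by a monotone multilinear read-$k$ formula of OR-depth at most $h$. Constant functions have certificate degree 0. Run the algorithm of Theorem 1 on $f_W$, submitting each of its hypotheses as a hypothesis for $f$.

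Given a counterexample $A$, let $A'$ be $A$ with the variables outside $W$ set to 0. If $f(A')=f(A)$, then $A$ is also a counterexample for $f_W$, and the simulation continues. Otherwise, change $A$ into $A'$ one variable at a time. Some step changes the value of $f$, and this reveals the sign of a variable outside $W$. Add that variable to $W$ and restart. There are at most $n$ restarts. ∎

**Corollary 7** *Unate multilinear read-$k$ formulas are exactly learnable with membership and equivalence queries*

1. *in time $n^{O(\log^{2k}n)}$, for fixed $k$ and arbitrary depth;*
2. *in polynomial time, for fixed $k$ and fixed OR-depth;*
3. *in time $2^{n^{o(1)}}$, for $k=o(\log n)$ and arbitrary depth.*

*Proof.* The first two parts are immediate. In the third, $T=\Theta(\log n)$ and $k=o(T)$, so

$$\log\binom{T+k}{k}\le k\log\big(e(1+T/k)\big)=o(\log n).\qquad∎$$

Complementing the target gives the same bounds for unate read-$k$ formulas in which the inputs of every OR gate have no variable in common. The usual simulation of equivalence queries [3] gives the corresponding distribution-free PAC algorithms with membership queries.

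## 6 Generalization to formulas with DNF leaves

Now allow each leaf to be a DNF formula with at most $r$ terms. We still require that the inputs of each AND gate have no variable in common. We allow each variable to appear in at most $k$ leaves, but place no limit on its occurrences within a leaf. Already for $k=1$, the unate formulas of this kind include both read-once formulas and unate DNF formulas.

**Theorem 8** *For fixed $k$, unate formulas of this kind are exactly learnable with membership and equivalence queries in time $n^{O(\log(2r)\log^{2k}n)}$.*

*Proof.* The class is closed under fixing variables, so as before it suffices to treat monotone targets. Extend the definitions as follows. A parse selects one DNF term at each of its leaves. A leaf may belong to a $K$-cut if all its terms meet $K$. The number of occurrences of a variable is the number of leaves in which it appears. We may assume that no leaf is constant, so there are still at most $kn$ leaves.

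Consider a leaf all of whose terms meet $K$. The sum of a uniformly random subset of its variables in $K$ equals 1 on each term with probability $1/2$. Some such sum $L_1$ therefore equals 1 on at least half of the terms. Repeat this on the remaining terms. After at most $c=\lfloor\log r\rfloor+1$ steps none remain, and $\prod_j(1+L_j)$ is a certificate for the leaf of degree at most $c$.

Use this certificate in place of $1+x$ in Lemmas 4 and 6. It vanishes on the required terms by $(*)$. The inductive steps are unchanged, and all degree bounds are multiplied by $c$. The certificate degree is thus at most $c\Delta^2$, and Theorem 1 applies. ∎

## 7 Hardness of learning with logarithmic read, shared variables, or networks

A *monotone switching network* is an undirected graph with two terminals and with edges labelled by variables. Its value is 1 if the true edges connect the terminals. Monotone formulas correspond to series-parallel networks. A network is *read-twice* if each variable labels at most two edges.

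**Theorem 9** *Suppose one of the following classes is exactly learnable with membership and equivalence queries in time $\tau(n)$, where $\tau$ is nondecreasing:*

1. *monotone multilinear read-$k$ formulas with $k\le\varepsilon\log n$, for a fixed $\varepsilon>0$;*
2. *monotone read-thrice formulas in which the root is the only AND gate whose inputs share variables;*
3. *monotone read-twice planar switching networks.*

*Then arbitrary boolean formulas with at most $s$ leaves and at most $s$ variables are exactly learnable with these queries, given $s$, in time $\mathrm{poly}(s)\cdot\tau(\mathrm{poly}(s))$.*

Under the assumptions of [5], none of these classes is therefore learnable in polynomial time. Part 1 also shows that the range $k=o(\log n)$ in Corollary 7 cannot be extended to $k=\varepsilon\log n$, unless all formulas are learnable in time $2^{s^{o(1)}}$.

The proof follows the method of [5, 11]. We make copies of the variables, and arrange that queries with inconsistent copies reveal nothing. Part 2 is only a monotone variant of the read-thrice result of [5], included to show that multilinearity cannot be dropped.

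*Proof.* Let $g$ be an unknown formula in $z_1,\dots,z_m$, where $m\le s$. By [15] we may assume that it has fan-in two and depth at most $d=O(\log s)$. Put $r=2^d$, and introduce variables $x_{ij},y_{ij}$ for $i\le m$ and $j\le r$. Encode an assignment $z$ by setting $x_{ij}=z_i$ and $y_{ij}=\neg z_i$.

Let $g'$ be obtained from $g$ by replacing the $j$th leaf with $x_{ij}$ if that leaf is $z_i$, and with $y_{ij}$ if it is $\neg z_i$. Then $g'$ is monotone and read-once, and it takes the value $g(z)$ on the encoding of $z$.

For each class we construct a member $f$, on $\mathrm{poly}(s)$ variables, with two properties. It equals $g(z)$ on the encoding of $z$. On every input that is not an encoding, its value can be computed efficiently without knowing $g$.

This suffices. Each membership query to $f$ is answered with at most one query to $g$. A hypothesis for $f$, composed with the encoding, is a hypothesis for $g$. Either it is correct and we stop, or the encoding of the counterexample is a counterexample for $f$.

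The first two constructions use the read-once formula

$$C=\bigvee_i\Big(\big(\bigvee_jx_{ij}\big)\wedge\big(\bigvee_jy_{ij}\big)\Big).$$

*Part 1.* For a node $v$ of $g'$, let $A_v$ be the conjunction of the clauses $x_{ij}\vee y_{ij}$ over the pairs $(i,j)$ used below $v$. Put $S_v=v$ if $v$ is a leaf, and define

$$S_{u\wedge v}=S_u\wedge S_v,\qquad S_{u\vee v}=(S_u\wedge A_v)\vee(A_u\wedge S_v).$$

By induction, $S_v$ is multilinear and equivalent to $v\wedge A_v$. Each OR gate adds one occurrence of each variable belonging to a pair below it. Let $A'$ be the conjunction of the clauses $x_{ij}\vee y_{ij}$ over the pairs not used in $g'$, and put

$$f=(S_{g'}\wedge A')\vee C.$$

This formula is monotone, multilinear and read-$(d+2)$. If $C=1$, its value is 1. If $C=0$ and some clause $x_{ij}\vee y_{ij}$ is false, its value is 0. The remaining inputs are exactly the encodings, and on these $f=g'$.

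Finally, pad with unused variables, which the simulation ignores, until $n\ge2^{(d+2)/\varepsilon}$. Then $d+2\le\varepsilon\log n$, and $n$ is still polynomial in $s$.

*Part 2.* Put

$$f=(g'\vee C)\wedge\bigwedge_i\Big(\big(\bigwedge_jx_{ij}\big)\vee\big(\bigwedge_jy_{ij}\big)\Big).$$

If the second factor is 0, then $f=0$. If that factor and $C$ are both 1, then $f=1$. The remaining inputs are the encodings, where $f=g'$.

*Part 3.* Consider the Wheatstone bridge with terminals $p,q$ and inner vertices $u,v$. Label the edges $pu,\ vq,\ pv,\ uq,\ uv$ by $a,\ b,\ c,\ e,\ M$, respectively. The bridge computes

$$ae\ \vee\ bc\ \vee\ M(ab\vee ce).$$

Call it *open* if $(a,b,c,e)$ is $(1,1,0,0)$ or $(0,0,1,1)$. An open bridge has value $M$. Every other setting has $ae\vee bc=1$ or $ab\vee ce=0$, so the value is then independent of $M$.

Introduce further variables $w_{ij}$ for $i\le m$ and $0\le j\le r$. For each $i$ and each $j\ge1$, take a bridge with

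$$(a,b,c,e)=\begin{cases}(w_{i,j-1},\,x_{ij},\,y_{ij},\,w_{ij})&\text{if $j$ is odd},\\ (w_{i,j-1},\,y_{ij},\,x_{ij},\,w_{ij})&\text{if $j$ is even}.\end{cases}$$

Nest these bridges in a fixed order, substituting each one for the edge $M$ of its predecessor. Substitute the series-parallel network of $g'$ for the edge $M$ of the last bridge. The resulting network $f$ is read-twice. It is planar, because each substituted network can be drawn with its terminals on the outer face.

Extend the encoding by setting $w_{ij}=z_i$ for even $j$ and $w_{ij}=\neg z_i$ for odd $j$. All the bridges are open exactly when the input is an encoding, and then $f=g'$. On any other input, the outermost bridge that is not open determines the value of $f$, independently of $g$. ∎

## 8 Open problems

The main question is whether unate multilinear read-$k$ formulas of arbitrary depth are learnable in polynomial time for every fixed $k$. A related question is the true certificate degree of these formulas. Any improvement of Lemma 6 would improve the time bound with no change to the algorithm.

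Removing unateness appears difficult for $k\ge3$. Read-thrice DNF formulas are multilinear, and a general DNF formula reduces to one of them by making copies of each variable and adding terms that detect unequal copies. For $k=2$ we know of no such obstacle. We leave open the learnability of general read-twice formulas over AND, OR and NOT. By Theorem 9, and under the assumptions of [5], a polynomial time algorithm for them could not extend even to monotone planar networks.
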